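\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Extreme Eigenvalues of Gaussian Random Matrices:\\ An Elementary Proof of the Dean--Majumdar Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dean and Majumdar found that an $N\times N$ Gaussian random matrix of Dyson index $\beta$ is positive definite with probability $\exp[-\beta N^2(\ln 3)/4+O(N)]$. They also obtained the probability that the spectrum, divided by $\sqrt N$, lies in a given interval, and the density of states under this constraint. We give an elementary proof of these results, including the $O(N)$ error in the exponent, for every fixed $\beta>0$ and every fixed interval of positive length, bounded or not. In tridiagonal form the problem reduces to minimizing a function of two real variables. One test vector for each wall gives the upper bound, and a weighted row-sum estimate gives the matching lower bound. The proof uses no potential theory, singular integral equation or large deviation principle.
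\end{abstract}

\maketitle

\section{Introduction}

The Gaussian orthogonal, unitary and symplectic ensembles consist of $N\times N$ self-adjoint matrices $M$ with real, complex or quaternion entries, distributed with weight $\exp(-\frac\beta2\sum_{i,j}|M_{ij}|^2)$, where $\beta=1,2,4$ respectively. Their eigenvalues have the joint density \cite{mehta}
\begin{equation}
P(\lambda_1,\dots,\lambda_N)\propto\prod_{i}e^{-\beta\lambda_i^2/2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta ,
\label{pdf}
\end{equation}
which defines an ensemble for every $\beta>0$. For large $N$ the scaled eigenvalues $\mu_i=\lambda_i/\sqrt N$ fill $[-\sqrt2,\sqrt2]$ according to the semi-circle law. How unlikely is it that they all lie in some other interval $I=[z_1,z_2]$, and how are they distributed when they do? For $I=[0,\infty)$ this asks how often a random Hessian describes a local minimum, a question that arises in the study of random landscapes \cite{AE}.

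Dean and Majumdar \cite{DM06,DM08} found the answer by a saddle point evaluation of a functional integral for the Coulomb gas (\ref{pdf}). To state it, we use the symmetry $\lambda\to-\lambda$ to arrange that $z_2\ge-z_1$. Put $W=z_2-z_1$ and $x_+=\max(x,0)$, and let
\begin{equation}
B=\min\left\{\frac1{\sqrt2},\ \frac{\sqrt{z_1^2+6}-z_1}{6},\ \frac W4\right\},\qquad A=(z_1+2B)_+ .
\label{AB}
\end{equation}

\medskip
\noindent{\bf Theorem.} {\em Fix $\beta>0$ and $-\infty\le z_1<z_2\le\infty$ with $z_2\ge -z_1$. Let $E$ be the event that all the $\mu_i$ lie in $I$.

\noindent (i) We have ${\rm Prob}[E]=\exp[-\beta N^2\Psi(z_1,z_2)+O(N)]$, where
\begin{equation}
\Psi(z_1,z_2)=\frac{A^2}2+B^2-A^2B^2-\frac{B^4}2-\frac12\ln B-\frac{3+\ln4}8 .
\label{Psi}
\end{equation}
For each $K\ge1$, the error is uniform over $z_1\le K$, $W\ge1/K$.

\noindent (ii) In particular, ${\rm Prob}[\lambda_{\min}\ge z\sqrt N]={\rm Prob}[\lambda_{\max}\le -z\sqrt N]=\exp[-\beta N^2\theta(z)+O(N)]$, where $\theta(z)=0$ for $z\le-\sqrt2$ and otherwise
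\begin{equation}
\theta(z)=\frac{36z^2-z^4+(15z+z^3)\sqrt{z^2+6}}{108}-\frac12\ln\frac{\sqrt{z^2+6}-z}{3\sqrt2}.
\label{theta}
\end{equation}
Thus $\theta(0)=(\ln3)/4$.

\noindent (iii) Conditionally on $E$, for every Lipschitz function $f$, the average $N^{-1}\sum_if(\mu_i)$ converges in mean square to $\int f(x)\rho(x)\,dx$, where
\begin{equation}
\rho(x)=\frac{1+2B^2-x(x-A)}{\pi\sqrt{4B^2-(x-A)^2}}\quad\text{for }|x-A|<2B,
\label{rho}
\end{equation}
and $\rho=0$ elsewhere.}
\medskip

Rigorous treatments already exist. The most direct ones known to us follow the Coulomb gas picture in three stages. One first reduces the problem to minimizing a singular energy over probability measures, by a large deviation argument in the manner of Ben Arous and Guionnet \cite{BAG} or by a study of Fekete points. One then finds the minimizer and verifies its variational conditions. Finally one computes its logarithmic energy. See Bouali \cite{Bouali} for the constrained density, and Wang and Zeng \cite{WZ} for a recent and much more general account that includes the two-wall rate. These arguments give the exponent up to $o(N^2)$. In suitable parameter ranges, expansions far more precise than ours come from loop equations \cite{BEMN,BG} and, for $\beta=2$ and $z=0$, from Riemann--Hilbert analysis \cite{DS}.

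Our purpose is to replace all three stages by finite-dimensional inequalities. After tridiagonalization the matrix entries are independent. A diagonal entry $a$ and an off-diagonal entry $b$ in row $tN$ contribute the energy
\begin{equation}
h_t(a,b)=\frac{a^2}2+b^2-t\ln b .
\label{h}
\end{equation}
We show that confining the spectrum costs the same, up to a factor $e^{O(N)}$, as minimizing the energy of each row separately subject to $[a-2b,a+2b]\subset I$. This explains the number $3$. With a wall at the origin the minimum has $a=2b$, so that $b^2-t\ln b$ is replaced by $3b^2-t\ln b$. The minimal value rises by $\frac t2\ln3$, and $\int_0^1\frac t2\ln 3\,dt=\frac14\ln3$.

Several ingredients come from earlier work. The tridiagonal model is due to Trotter \cite{Trotter} and Dumitriu and Edelman \cite{DE}. Test functions were used for left-tail bounds by Ram\'{\i}rez, Rider and Vir\'ag \cite{RRV}, and at finite $N$, without sharp constants, by Ledoux and Rider \cite{LR}. Baslingker {\em et al.} \cite{BBBK} obtained sharp constants from the tridiagonal model in a range of moderate deviations. Basu {\em et al.} \cite{BGHK} obtained lower bounds of the form $e^{-cN^2}$ for the Laguerre ensemble by constraining each entry. Without walls, the minimizers of $h_t$ are the local minimizers of Krishnapur, Rider and Vir\'ag \cite{KRV}. In potential theory $h_t$ is, up to normalization, the Mhaskar--Saff functional of an interval \cite{ST}. Writing a density of states as a mixture of arcsine laws is also classical \cite{KMS,Trotter,KVA}. What we add is the choice of test vectors, built from the Lagrange multipliers of the two-variable problem, and a set of matrices that matches the resulting bound to order $N$.

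Section II proves (i) and (ii). Section III makes the two-wall formula explicit and proves (iii). We conclude in Section IV.

\section{The Tridiagonal Formulation and the Probability of Confinement}

Let $J$ be the real symmetric tridiagonal matrix with $J_{kk}=a_k$ for $k\le N$ and $J_{k,k+1}=b_k>0$ for $k<N$. Take these entries independent, with laws proportional to
\begin{equation}
e^{-\beta Na_k^2/2}\,da_k,\qquad b_k^{\beta k-1}e^{-\beta Nb_k^2}\,db_k .
\label{entries}
\end{equation}
Then the eigenvalues of $J$ have the same law as the $\mu_i$. For general $\beta>0$ this is the theorem of Ref.~\cite{DE}, and it is the only result on random matrices that we use.

For $\beta=1,2,4$ it takes a few lines. Above the diagonal, the last column of $M/\sqrt N$ has $\beta(N-1)$ independent real components, each of weight $e^{-\beta Nx^2}$. Its length therefore has the law of $b_{N-1}$. A unitary change of the first $N-1$ basis vectors turns this column into $(0,\dots,0,b_{N-1})$. By invariance, the upper left block keeps its law and remains independent of the last column. One then repeats the step on that block.

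It is convenient to add an independent variable $b_N$, with the law (\ref{entries}) for $k=N$, which does not enter $J$. Then
\begin{equation}
{\rm Prob}[E]=\frac{Z_N(I)}{Z_N(\mathbb R)},\qquad Z_N(I)=\int_E e^{-\beta NH}\,d\nu,
\label{ratio}
\end{equation}
where
\begin{equation}
H=\sum_{k=1}^Nh_{k/N}(a_k,b_k),\qquad d\nu=\prod_{k=1}^Nda_k\,d(\ln b_k).
\end{equation}
Fix $K\ge1$ with $z_1\le K$ and $W\ge1/K$. Below, $C$ and the constants implied by $O(\cdot)$ depend only on $\beta$ and $K$, and $C$ may change from line to line. The case $I=\mathbb R$ is included throughout.

\subsection{A Minimization in Two Variables}

We write down the constrained minimizer of $h_t$ and then verify it. The function
\[
g(b)=2b^2+2b(z_1+2b)_+=\max\{2b^2,\,6b^2+2z_1b\}
\]
is increasing for $b\ge0$. For $0<t\le1$ let $B(t)$ be the largest $b\le W/4$ with $g(b)\le t$, and put
\begin{equation}
A=(z_1+2B)_+,\qquad q=\frac{t-g(B)}{4B},\qquad p=A+q .
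\label{profile}
\end{equation}
From now on these are functions of $t$. At $t=1$, $A$ and $B$ take the values (\ref{AB}). We also write
\begin{equation}
\ell=A-2B=\max\{z_1,-2B\},\qquad r=A+2B=\max\{z_1+4B,\,2B\}.
\label{ends}
\end{equation}
Since $4B\le W$ and $W/2\le z_2$, we have $[\ell,r]\subset I$. All these functions are continuous up to $t=0$, and smooth on $(0,1]$ except at two points at most. They have three further properties.

\medskip
\noindent(a) {\em $p-q=A$ and $2B(p+q)=t-2B^2$.} This follows from $g(B)=2B^2+2AB$.

\smallskip
\noindent(b) {\em If $p>0$ then $\ell=z_1$, and if $q>0$ then $r=z_2$.} Indeed $A>0$ gives $\ell=z_1$, while $q>0$ forces $4B=W$ and hence $[\ell,r]=I$.

\smallskip
\noindent(c) {\em $A,B,p,q$ are nonnegative, nondecreasing and at most $C$, and $t/C\le B<1$.} Indeed $B$ is nondecreasing with $2B^2\le t$. The function $q$ vanishes until $B$ reaches $W/4$, and then grows with slope $1/W$. For the lower bound on $B$, either $B=W/4$ or $t=g(B)\le CB$.
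\medskip

Let $m(t)=h_t(A,B)$ and $\varphi(u)=u-1-\ln u\ge0$. Expanding (\ref{h}) about $(A,B)$, and using (a) for the linear terms, gives the identity
\begin{equation}
h_t(a,b)=m(t)+p\,(a-2b-\ell)+q\,(r-a-2b)+\tfrac12(a-A)^2+(b-B)^2+t\,\varphi(b/B).
\label{key}
\end{equation}
By (b), it shows that $m(t)$ is the minimum of $h_t$ subject to $[a-2b,a+2b]\subset I$, with Lagrange multipliers $p$ and $q$.

Write $A_k,B_k,p_k,q_k,\ell_k,r_k$ for the values at $t=k/N$, and set $H_*=\sum_{k=1}^N m(k/N)$. The next two subsections prove that
\begin{equation}
Z_N(I)=N^{-N}\exp[-\beta NH_*+O(N)].
\label{Z}
\end{equation}

\subsection{The Upper Bound: One Test Vector for Each Wall}

On $E$ the matrix $J-z_1$ is positive semidefinite. Test it on the vector $v_k=(-1)^k\sqrt{p_k}$. Using $p_{k+1}\ge p_k$ and (b), we find
\begin{equation}
0\le\sum_{k=1}^Np_k(a_k-z_1)-2\sum_{k=1}^{N-1}\sqrt{p_kp_{k+1}}\,b_k\le\sum_{k=1}^Np_k(a_k-2b_k-\ell_k)+2p_Nb_N .
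\label{test1}
\end{equation}
Testing $z_2-J$ on $v_k=\sqrt{q_k}$ gives in the same way
\begin{equation}
0\le\sum_{k=1}^Nq_k(r_k-a_k-2b_k)+2q_Nb_N .
\label{test2}
\end{equation}
If a wall is at infinity, its multiplier vanishes and the resulting inequality is trivial.

These are precisely the linear terms in (\ref{key}), apart from the contribution of $b_N$. Put
\[
X=\sum_{k=1}^N\left[(a_k-A_k)^2+2(b_k-B_k)^2\right],
\]
and note that $2(p_N+q_N)b_N\le\frac12(b_N-B_N)^2+C\le X/4+C$. Summing (\ref{key}) over $k$, we obtain on $E$
\begin{equation}
H\ge H_*+\frac X4+\sum_{k=1}^N\frac kN\,\varphi(b_k/B_k)-C .
\end{equation}
The right side is a sum of functions of one variable, so we can now drop the constraint and integrate. We keep a spare factor $e^{\beta NX/8}$ for use in Section III:
\begin{align}
Z_N(I)\le\int_Ee^{\beta NX/8}\,e^{-\beta NH}d\nu
&\le e^{-\beta NH_*+CN}\prod_{k=1}^N\int_{-\infty}^\infty e^{-\beta Na^2/8}\,da\int_0^\infty e^{-\beta k\varphi(u)}\,\frac{du}u\nonumber\\
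&\le N^{-N}e^{-\beta NH_*+CN}.
\label{upper}
\end{align}
In the last step, the $k$th factor equals $\sqrt{8\pi/(\beta N)}\;\Gamma(\beta k)\,(e/\beta k)^{\beta k}$, which is at most $C/\sqrt{Nk}$ by Stirling's formula, and $N!\ge(N/e)^N$.

\subsection{The Lower Bound: A Cube of Confined Matrices}

We need matrices in $E$ whose entries are free to move by about $N^{-1/2}$. We take the displacements to be discrete gradients, since their effect on the row sums can then be cancelled by a choice of weights. Let $\epsilon=1/(6\sqrt N)$ and $s_0=u_0=0$. For $(s_k,u_k)_{k=1}^N\in[-\epsilon,\epsilon]^{2N}$ set
\begin{equation}
a_k=A_k+B_k(s_k-s_{k-1}),\qquad \ln b_k=\ln B_k+u_k-u_{k-1}-\frac1N .
\label{cube}
\end{equation}
Call the image of this cube $T$. The map to $(a,\ln b)$ is affine and triangular, so (c) gives
\begin{equation}
\nu(T)=(2\epsilon)^{2N}\prod_{k=1}^NB_k\ge(9N)^{-N}\frac{N!}{(CN)^N}\ge N^{-N}e^{-CN}.
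\label{vol}
\end{equation}

We claim that $T\subset E$. Fix a sign $\sigma=\pm1$ and define the positive weights
\[
x_k=1-\sigma s_k-2u_{k-1},\qquad y_k=1+\sigma s_k+2u_k .
\]
For $|\delta|\le3\epsilon$ we have $\ln(1+\delta)\ge\delta-\delta^2\ge\delta-1/N$, and hence
\begin{equation}
b_k^2\le B_k^2\,x_ky_k .
\label{bxy}
\end{equation}
Since $B_k\le B_{k+1}$, it follows that $2b_k|v_kv_{k+1}|\le B_kx_kv_k^2+B_{k+1}y_kv_{k+1}^2$ for every $v\in\mathbb R^N$ and $k<N$. Also $x_k+y_{k-1}=2-\sigma(s_k-s_{k-1})$. Therefore
\begin{equation}
\sigma\,(v,Jv)\le\sum_{k=1}^N\left[\sigma a_k+B_k(x_k+y_{k-1})\right]v_k^2=\sum_{k=1}^N(\sigma A_k+2B_k)\,v_k^2 .
\end{equation}
The two signs give $\sum_k\ell_kv_k^2\le(v,Jv)\le\sum_kr_kv_k^2$. As $[\ell_k,r_k]\subset I$, this proves the claim.

Let a bar denote the uniform average over the cube, under which the $s_k$ and $u_k$ are independent and centered. By (\ref{cube}) and (\ref{bxy}),
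\[
\overline{a_k^2}\le A_k^2+4\epsilon^2,\qquad \overline{b_k^2}\le B_k^2\left(1-\overline{s_k^2}\right)\le B_k^2,\qquad\overline{\ln b_k}=\ln B_k-\frac1N .
\]
Thus $\overline H\le H_*+2$, and Jensen's inequality yields
\begin{equation}
Z_N(I)\ge\nu(T)\,e^{-\beta N\overline H}\ge N^{-N}e^{-\beta NH_*-CN}.
\label{lower}
\end{equation}
This completes the proof of (\ref{Z}).

\subsection{The Rate Function and the Large Deviations of One Extreme Eigenvalue}

Because $B<1$, we have $0\le m(t')\le h_{t'}(A(t),B(t))\le m(t)\le C$ for $t'\le t$. So $H_*$ is a Riemann sum of a bounded monotone function, and $H_*=N\int_0^1m(t)\,dt+O(1)$. A primitive of $m$ is
\begin{equation}
F=t\left(\frac{A^2}2+B^2\right)-\frac{t^2}2\ln B-A^2B^2-\frac{B^4}2 .
\end{equation}
To see this, note that $\partial_tF=h_t(A,B)$, while by (a)
\[
\partial_AF=A(t-2B^2)=2B(p^2-q^2),\qquad
\partial_BF=-\frac{(t-2B^2)^2}{2B}-2A^2B=-4B(p^2+q^2).
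\]
Hence $dF/dt=m+2B(p^2\dot\ell-q^2\dot r)$, where a dot denotes $d/dt$. By (b) and continuity, an endpoint is locally constant wherever its multiplier is positive, so that
\begin{equation}
p\,\dot\ell=q\,\dot r=0 .
\label{slack}
\end{equation}
Thus $dF/dt=m$. Since $F\to0$ as $t\to0$, we get $\int_0^1m\,dt=F(1)$.

For $I=\mathbb R$ we have $A(1)=0$ and $B(1)=1/\sqrt2$, which gives $F(1)=(3+\ln4)/8$. Inserting (\ref{Z}) in the numerator and denominator of (\ref{ratio}) proves (i).

For (ii), take $I=[z,\infty)$ and $t=1$. If $z\le-\sqrt2$, then $A=0$ and $B=1/\sqrt2$, so the rate is zero. Otherwise, with $w=\sqrt{z^2+6}$, we have $B=(w-z)/6$, $A=(w+2z)/3$ and $AB=\frac12-B^2$. Hence
\begin{equation}
F(1)=\frac{A^2}2+2B^2-\frac32B^4-\frac14-\frac12\ln B=\frac{36z^2-z^4+(15z+z^3)w}{108}+\frac38-\frac12\ln\frac{w-z}6 .
\end{equation}
Subtracting $(3+\ln4)/8$ gives (\ref{theta}).

\section{Two Walls: The Joint Law of the Extremes and the Constrained Density of States}

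\subsection{The Joint Law of $\lambda_{\min}$ and $\lambda_{\max}$}

Let both walls be finite, with $z_1+z_2\ge0$, and put $L(z)=\frac23(\sqrt{z^2+6}-z)$. Part (i) has two regimes.

If $W\ge L(z_1)$, the third entry in (\ref{AB}) can be dropped. The right wall is then not felt, and $\Psi(z_1,z_2)=\theta(z_1)$.

If $W<L(z_1)$, then $b=W/4$ satisfies $z_1+2b\ge0$ and $g(b)=6b^2+2z_1b<1$. So $B(1)=W/4$, $A(1)=z_1+W/2$ and $q(1)>0$, and (\ref{Psi}) becomes
\begin{equation}
\Psi(z_1,z_2)=\frac{z_1^2+z_1W}2+\frac{3W^2-z_1^2W^2-z_1W^3}{16}-\frac{9W^4}{512}-\frac12\ln\frac W4-\frac{3+\ln4}8 .
\end{equation}
These are the formulas of Ref.~\cite{DM08}. When $z_1+z_2<0$, the interval must be reflected before the two regimes are distinguished. For instance, $[-10,0]$ satisfies $W<L(z_1)$, but its rate is $\theta(0)$.

\subsection{The Density of States}

Dividing (\ref{upper}) by (\ref{lower}) gives $\langle e^{\beta NX/8}\rangle_E\le e^{CN}$, where $\langle\cdot\rangle_E$ is the expectation conditioned on $E$. By Jensen's inequality, $\langle X\rangle_E\le C$.

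Let $J_*$ be the deterministic tridiagonal matrix with entries $A_k,B_k$. The Hoffman--Wielandt inequality \cite{HW} says that the ordered eigenvalues $\mu_i$ and $\mu_i^*$ of two real symmetric matrices $J$ and $J_*$ satisfy $\sum_i(\mu_i-\mu_i^*)^2\le{\rm Tr}(J-J_*)^2$. Here the right side is at most $X$. For $f$ with Lipschitz constant $1$, the Cauchy--Schwarz inequality then gives
\begin{equation}
\left\langle\left|N^{-1}{\rm Tr}f(J)-N^{-1}{\rm Tr}f(J_*)\right|^2\right\rangle_E\le C/N .
\end{equation}
It remains to find the limiting density of states of $J_*$.

Fix $n$. The entry $(J_*^n)_{kk}$ is a sum over closed walks from $k$ with $n$ steps in $\{-1,0,1\}$. By uniform continuity of $A$ and $B$, it equals $\pi^{-1}\int_0^\pi(A_k+2B_k\cos\phi)^n\,d\phi+o(1)$, uniformly for $n<k\le N-n$. Hence
\begin{equation}
N^{-1}{\rm Tr}f(J_*)\to\frac1\pi\int_0^1dt\int_0^\pi f\big(A(t)+2B(t)\cos\phi\big)\,d\phi
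\end{equation}
for polynomials $f$. Since $\|J_*\|\le C$, the same holds for all continuous $f$. Writing $U=x-\ell(t)$ and $V=r(t)-x$, the limit has the density
\begin{equation}
\rho(x)=\frac1\pi\int_{\{t\in(0,1]:\ U,V>0\}}\frac{dt}{\sqrt{UV}} .
\label{mix}
\end{equation}

By (\ref{ends}), the intervals $[\ell(t),r(t)]$ grow continuously from the point $A(0)$. So $\rho$ vanishes outside $(\ell(1),r(1))$. For $x\ne A(0)$ inside this interval, the range of integration is $(\tau,1]$, where $\tau>0$ and $x$ equals $\ell(\tau)$ or $r(\tau)$. Consider
\begin{equation}
G=\frac{t+2B^2-x(x-A)}{\sqrt{UV}}=\frac{UV+pV+qU}{\sqrt{UV}},
\label{G}
\end{equation}
where the second form follows from (a). Differentiate the first form as a function of $t,\ell,r$, with $A=(\ell+r)/2$ and $B=(r-\ell)/4$, and simplify with the second form and $A=p-q$:
\begin{align*}
\sqrt{UV}\,\partial_\ell G&=\frac x2-B+\frac{UV+pV+qU}{2U}=\frac{2Bp}U,\\
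\sqrt{UV}\,\partial_rG&=\frac x2+B-\frac{UV+pV+qU}{2V}=-\frac{2Bq}V .
\end{align*}
By (\ref{slack}) these terms do not contribute, and $dG/dt=1/\sqrt{UV}$.

If $x=\ell(\tau)$, then $\ell>z_1$ near $\tau$. So $p=0$ there by (b), and $G=(V+q)\sqrt{U/V}\to0$ as $t\downarrow\tau$. If $x=r(\tau)$, then $q=0$ near $\tau$ and again $G\to0$. Thus $\pi\rho(x)$ is the value of $G$ at $t=1$. This is (\ref{rho}), and the theorem is proved.

The second form of (\ref{G}) shows that the multipliers $p(1)$ and $q(1)$ set the strengths of the inverse square-root singularities at the two walls. For a single wall at $z\ge-\sqrt2$ we have $q(1)=0$ and $p(1)=z+L(z)/2$. This gives the form found in Refs.~\cite{DM06,DM08},
\begin{equation}
\rho(z+\xi)=\frac1{2\pi}\sqrt{\frac{L(z)-\xi}{\xi}}\;\big[L(z)+2\xi+2z\big],\qquad0<\xi<L(z).
\end{equation}

\section{Conclusions}

For fixed $\beta>0$ and a fixed interval of positive length, we have proved the Dean--Majumdar formulas for one and two walls with an $O(N)$ error in the exponent, together with the limiting constrained density of states. The argument rests on the identity (\ref{key}). Its linear terms are controlled by one test vector for each wall. Its quadratic terms keep the conditioned matrix close to $J_*$, which determines the density. The constants stay uniform as a wall crosses the edge of the spectrum, so no transition needs separate treatment. The method as given does not determine the coefficient of $N$ or the later terms of the expansion, for which we refer to Refs.~\cite{BEMN,BG,DS}.

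\end{document}
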